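# Instability of Fliess's Theorem and the Precision Needed to Learn Symbolic Weighted Finite Automata

Claude

*Autonomous unpublished manuscript*

## Chapter 1. Introduction

In this paper, we determine how much precision the Hankel matrix method needs in order to produce a weighted automaton. A weighted finite automaton (WFA) assigns to each string a number given by a product of transition matrices. A symbolic weighted finite automaton (SWFA) does the same over a large or infinite alphabet, with transition weights given by *guard functions* from a fixed class. The theory of both models rests on a theorem of Fliess [7]: a series has an automaton with $n$ states exactly when its Hankel matrix has rank at most $n$.

This theorem is the basis of *exact learning*. Bergadano and Varricchio [4] extended the query learning algorithm of Angluin [1] to WFAs, and Argyros and D'Antoni [2] extended it to symbolic automata. Suzuki [19] and Suzuki et al. [20] combined the two, turning a learner for the guards into a learner for SWFAs. These algorithms need exact answers, and the experiments in [19] use rational arithmetic to prevent errors from accumulating.

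In *approximate learning*, the Hankel matrix is only close to one of low rank. This is the situation in spectral learning [3] and in the extraction of automata from recurrent neural networks [13, 19]. These methods rely on the expectation that an approximate version of Fliess's theorem holds. Guarantees for spectral learning, such as that of Hsu et al. [11], depend on a smallest singular value. Liu and Moitra [12] and Golowich et al. [9] avoid such a dependence for low-rank language models, but their predictors solve convex programs and are not weighted automata. For strings of length $L$, Oseledets [14] showed that passing to an automaton loses only a factor $\sqrt{L}$ in the Frobenius norm. When every single value must be accurate, the best known factor has the form $n^{O(\log L)}$, by work of Savostyanov [18] and Osinsky [15] on tensor trains. To our knowledge, it was not known whether this factor can be made polynomial.

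We prove that it cannot, even if almost exponentially many states are allowed. For every $\gamma>0$ there are series with values in $[-1,1]$, supported on binary strings of length $L$, with the following two properties (Theorem 3.2).

- Every entry of the Hankel matrix is within $n^{-\Omega(\log L)}$ of the entry of a matrix of rank $n=\mathrm{poly}(L)$.
- Every WFA that approximates the series within $1/2$ has at least $2^{L^{1-\gamma}}$ states.

If the error is reduced to $n^{-C\log L}$ for a large constant $C$, then $n(L+1)$ states suffice. The approximate form of Fliess's theorem therefore has a threshold at error $n^{-\Theta(\log L)}$.

We also show that the same threshold governs learning when the target really is an SWFA with $n$ states. With $O(\log n\log L)$ correct bits per answer, SWFAs are learnable in polynomial time, with no assumption on singular values (Theorem 4.3). With a small constant fraction of that many bits, they are not, under the Learning with Errors (LWE) assumption (Theorem 5.1). The hard guard class is explicit, closed under linear combination, and learnable from inexact answers. Thus the passage from learnable guards to learnable automata fails for every inverse-polynomial noise level, and also for sampling noise.

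Both lower bounds come from one construction. It arranges Newton's iteration for the reciprocal in a binary tree, so that the result is very insensitive to any single division, although the divisions cannot all be removed. The construction was suggested by the logarithmic degree bound for the induction principle due to Buss and Pitassi [6]. It also uses standard polynomial fingerprints and the device of repeating the input, which goes back to Pitt and Warmuth [16]. The error analysis in our upper bound follows the maximum-volume arguments of [15, 18]. We adapt it to guards and counterexamples in order to show that the lower bounds are tight.

## Chapter 2. Preliminaries

### 2.1 Notation

Logarithms are to base 2, and $\lambda$ is the empty string. Two functions, or two matrices, are *within $\eta$* of each other if they differ by at most $\eta$ at every argument. The Hankel matrix of $f:\Sigma^*\to\mathbb R$ is given by $\mathbf H_f[p,s]=f(ps)$. A *section* of $f$ is a function $x\mapsto f(pxs)$ on $\Sigma$, where $p,s\in\Sigma^*$.

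A function on $\Sigma^L$ is extended by zero to all other strings. Its *rank at cut $i$* is the rank of the block of $\mathbf H_f$ with rows $\Sigma^i$ and columns $\Sigma^{L-i}$. The rank of $\mathbf H_f$ is the sum of the ranks at the cuts $0,\dots,L$. Rank at a cut is subadditive under sums and submultiplicative under pointwise products. A function that depends on only one side of the cut has rank at most 1.

### 2.2 Symbolic Weighted Finite Automata

As in [19], a guard class is a set $\mathscr G\subseteq\mathbb R^\Sigma$ closed under linear combination. An SWFA over $\mathscr G$ with $N$ states consists of $\vec\alpha,\vec\beta\in\mathbb R^N$ and $\Delta\in\mathscr G^{N\times N}$. It represents the series
$$x_1\cdots x_l\mapsto\vec\alpha^\top\Delta(x_1)\cdots\Delta(x_l)\vec\beta .$$
A WFA is the case where $\Sigma$ is finite and $\mathscr G=\mathbb R^\Sigma$.

A *layered* automaton of width $n$ is a scalar-valued product $\Delta_1(x_1)\cdots\Delta_L(x_L)$ of matrices of guards, each with at most $n$ rows and columns. Using separate states for each layer turns it into an SWFA with at most $n(L+1)$ states that vanishes outside $\Sigma^L$.

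We use the following lower bound.

**Theorem 2.1** (Forster [8]). *Let $R$ be a real matrix indexed by $\{0,1\}^m\times\{0,1\}^m$ such that $(-1)^{\langle a,b\rangle}R[a,b]>0$ for all $a,b$. Then $\operatorname{rank}R\ge2^{m/2}$.*

## Chapter 3. Stability of Fliess's Theorem

### 3.1 Definition and Main Theorem

**Definition 3.1.** A series $f$ is *$(n,\eta)$-near* to $\mathscr G$ if $\mathbf H_f$ is within $\eta$ of a matrix of rank at most $n$ and every section of $f$ is within $\eta$ of a member of $\mathscr G$.

Every series within $\eta$ of an $n$-state SWFA over $\mathscr G$ has this property. For WFAs the condition on sections is vacuous. Our main theorem shows that the converse fails badly.

**Theorem 3.2.** *Let $0<\gamma<1$. For every sufficiently large $L$ and every $n\ge L^{20}$ there is $f:\{0,1\}^L\to[-1,1]$ such that*

1. *$\mathbf H_f$ is within $n^{-(\gamma/100)\log L}$ of a matrix of rank at most $n$;*
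2. *every WFA that is within $1/2$ of $f$ on $\{0,1\}^L$ has at least $2^{L^{1-\gamma}}$ states.*

Every function on $\{0,1\}^L$ has a WFA with $2^{O(L)}$ states, so the second bound is close to the largest possible. The exponent in the first bound is optimal up to a constant factor, by the following theorem, which we prove in Section 4.3.

**Theorem 3.3.** *Let $f:\Sigma^L\to[-1,1]$ be $(n,\eta)$-near to $\mathscr G$, where $0<\eta<1$. Then some layered automaton over $\mathscr G$ of width $n$ is within $10n(8n)^{\lceil\log L\rceil}\eta$ of $f$.*

To prove Theorem 3.2, we first introduce a family of series and establish two lemmas about it.

### 3.2 Newton Series

Fix a set $Z$, positive integers $m,t,k$, and a *label* $\tau:Z\to\{0,\dots,m\}$. Fix also $K:Z\times Z\to[0,1]$ with $K(z,z)=1$ and $K(z,z')\le\delta$ for $z\ne z'$. We put
$$X=6m^2,\qquad \rho=3X\delta,$$
and assume $\rho\le1$. For $j,r\in\{0,\dots,m\}$ let
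$$\chi_j(r)=1+(4m+1)(r-j).$$
Then $\chi_j(j)=1$, and $4m\le|\chi_j(r)|\le X$ for $r\ne j$.

Let $\ell_0=t$ and $\ell_{h+1}=2\ell_h+1$, and put $\ell=\ell_k=2^k(t+1)-1$. We parse a string in $Z^\ell$ as a complete binary tree of height $k$. A *leaf* is a factor of length $t$. A node of height $h+1$ is a factor $uzv$, where $u$ and $v$ are nodes of height $h$ and $z\in Z$ is the *pivot*.

A *reader* is any function $R:Z^t\to\{0,\dots,m\}$ with $R(z^t)=\tau(z)$ for all $z\in Z$.

**Definition 3.4.** Assign a reader to each of the $2^k$ leaves. For each $j\in\{0,\dots,m\}$, define a value $Y_j$ at every node by
$$Y_j(u)=\frac1{\chi_j(R(u))}\quad\text{at a leaf }u\text{ with reader }R,$$
$$Y_j(uzv)=Y_j(u)+Y_j(v)-Y_j(u)\,\chi_j(\tau(z))\,Y_j(v).\tag{3.1}$$
For $w=z_1\cdots z_\ell$ let $\Phi(w)=\prod_{i<\ell}K(z_i,z_{i+1})$. The *Newton series* is
$$F(w)=\tfrac45\,\Phi(w)\sum_{j=0}^m(-1)^jY_j(w).$$

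Equation (3.1) is Newton's step $y\mapsto2y-\chi y^2$ with two separate copies of $y$. Its key property is that if either child has the value $1/\chi_j(\tau(z))$, then so does the parent, whatever the value of the other child.

Let $\nu(w)$ be the number of *breaks* in $w$, that is, of indices $i$ with $z_i\ne z_{i+1}$. Thus $0\le\Phi(w)\le\delta^{\nu(w)}$.

**Lemma 3.9** below describes the influence of one leaf. It needs the following bounds.

**Lemma 3.5.** *If all symbols of a node $w$ equal $z$, then $Y_j(w)=1/\chi_j(\tau(z))$. Every node $w$ satisfies*
$$|Y_j(w)|\le(3X)^{\max(\nu(w)-1,\,0)} .$$

Proof: Both statements hold at leaves. The first follows by induction from (3.1).

For the second, let $w=uzv$, $\nu_1=\nu(uz)$ and $\nu_2=\nu(zv)$, so that $\nu(w)=\nu_1+\nu_2$. If $\nu_1=0$ or $\nu_2=0$, one child has the value $1/\chi_j(\tau(z))$. Then so does $w$, and $|Y_j(w)|\le1$. Otherwise, induction gives
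$$|Y_j(w)|\le3X\,(3X)^{\nu_1-1}(3X)^{\nu_2-1}=(3X)^{\nu(w)-1}.\qquad■$$

**Corollary 3.6.** *$|F|\le1$ everywhere, and $(-1)^{\tau(z)}F(z^\ell)\ge3/5$ for all $z\in Z$.*

Proof: On $z^\ell$ we have $\Phi=1$. The term $j=\tau(z)$ of the sum is $(-1)^{\tau(z)}$, and the other $m$ terms contribute at most $m/(4m)=1/4$ in absolute value. This proves both claims on strings without breaks. If $\nu=\nu(w)\ge1$, then
$$|F(w)|\le(m+1)(3X)^{\nu-1}\delta^\nu\le(m+1)\delta\le1.\qquad■$$

**Definition 3.7.** Fix $j$ and a node $u$ of height $h$ in $w$. For $h<i\le k$, consider the ancestor of $u$ of height $i$. Let $\pi_i$ be its pivot, and let $y_i$ be the value $Y_j$ of its child that does not contain $u$. Put $a_i=1-\chi_j(\tau(\pi_i))\,y_i$, and
$$A=\prod_{h<i\le k}a_i,\qquad B=\sum_{h<i\le k}y_i\prod_{i<i'\le k}a_{i'} .$$

**Proposition 3.8.** *We have $Y_j(w)=A\,Y_j(u)+B$. For each $i$, the numbers $a_i$ and $y_i$ depend only on symbols to the left of $u$, or only on symbols to the right of $u$.*

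Proof: By (3.1), the ancestor of height $i$ has the value $y_i+a_iy$, where $y$ is the value of its child containing $u$. Iterating gives the formula. The pivot $\pi_i$ and the other child lie on the same side of $u$. ■

**Lemma 3.9.** *Fix a leaf, and let $F^\circ$ be obtained from $F$ by replacing the values $Y_0,\dots,Y_m$ of this leaf by zero. Then $F^\circ$ is within $(m+1)\rho^k$ of $F$.*

Proof: Leaf values are at most 1 in absolute value. By Proposition 3.8, it suffices to show $|A|\,\Phi(w)\le\rho^k$ for each $j$.

For $1\le i\le k$, let $\nu_i$ count the breaks in the factor formed by $\pi_i$ and the child that defines $y_i$. These $k$ factors are disjoint, so $\sum_i\nu_i\le\nu(w)$. If some $\nu_i=0$, then $a_i=0$ by Lemma 3.5, and $A=0$. Otherwise every $\nu_i\ge1$, and Lemma 3.5 gives
$$|a_i|\le1+X(3X)^{\nu_i-1}\le(3X)^{\nu_i}.$$
Hence $|A|\,\Phi(w)\le(3X\delta)^{\sum_i\nu_i}\le\rho^k$. ■

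### 3.3 Proof of the Main Theorem

Proof of Theorem 3.2: Put
$$k=\lfloor(\gamma/3)\log L\rfloor,\qquad m=\lfloor L/2^{k+2}\rfloor,\qquad t=1,$$
and choose a prime $q$ with $n^{1/5}/2\le q\le n^{1/5}$.

Let $Z=\{0,1\}^{2m}$. We write a *block* $z\in Z$ as $ab$ with $a,b\in\{0,1\}^m$ and set $\tau(ab)=\langle a,b\rangle$, the inner product over the integers. Every leaf has the reader $\tau$. Let $P_z$ be the polynomial over $\mathbb F_q$ whose coefficients are the bits of $z$, and define
$$K(z,z')=\frac1q\,\bigl|\{\xi\in\mathbb F_q: P_z(\xi)=P_{z'}(\xi)\}\bigr| .\tag{3.2}$$
We may take $\delta=2m/q$. For large $L$ we have $m\le L/8$, so
$$\rho=36m^3/q\le L^3n^{-1/5}\le n^{-1/20}.$$

Since $2m\ell\le L$, we can define $f$ by reading the first $2m\ell$ bits as $\ell$ blocks, applying $F$, and ignoring the remaining bits. By Corollary 3.6, $|f|\le1$.

*The Hankel matrix.* At a cut among the ignored bits, $f$ has rank at most 1. Every other cut lies inside a block or on its boundary. Fix such a cut and such a block.

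At most two factors of $\Phi$ involve both sides of the cut. For fixed $\xi$, the difference $P_z(\xi)-P_{z'}(\xi)$ is the sum of an element of $\mathbb F_q$ determined by the left side and one determined by the right side. The indicator that it vanishes therefore has rank at most $q$. Thus each of the two factors has rank at most $q^2$, and $\Phi$ has rank at most $q^4$.

By Proposition 3.8, for a node of height $h$ containing the block, $A$ has rank at most 1 and $B$ has rank at most $k-h$. There are two cases.

- The block is the pivot of a node $uzv$. The function $\chi_j(\tau(z))$ is a linear combination of $m+1$ monomials in the bits, so $Y_j(uzv)$ has rank at most $m+3$. Hence $Y_j(w)$ has rank at most $k+m+2$, and $f$ has rank at most $(m+1)(k+m+2)q^4$.
- The block is a leaf. In $F^\circ$, each $Y_j(w)$ is replaced by the corresponding $B$. Hence $F^\circ$ has rank at most $(m+1)kq^4$. By Lemma 3.9, it is within $(m+1)\rho^k$ of $F$.

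We approximate the $L+1$ blocks of $\mathbf H_f$ separately in this way. For large $L$, the resulting matrix has rank at most
$$(L+1)(m+1)(k+m+2)q^4\le L^3n^{4/5}\le n .$$
Its distance from $\mathbf H_f$ is at most
$$(m+1)\rho^k\le n^{-(k-1)/20}\le n^{-(\gamma/100)\log L}.$$

*The number of states.* Let a WFA with $N$ states be within $1/2$ of $f$. Let $M[a,b]$ be its value on $(ab)^\ell$ padded with zeros to length $L$. By Corollary 3.6, $M[a,b]$ has the sign $(-1)^{\langle a,b\rangle}$, so $\operatorname{rank}M\ge2^{m/2}$ by Theorem 2.1.

On the other hand, $M[a,b]=\vec\alpha^\top(\Delta_a\Delta_b)^\ell\vec\beta'$, where $\Delta_a$ and $\Delta_b$ are the transition matrices of the strings $a$ and $b$, and $\vec\beta'$ is fixed. Expanding over sequences of states gives $N^{2\ell+1}$ terms, each a function of $a$ times a function of $b$. Since $2\ell+1<2^{k+2}$,
$$\log N\ge\frac m{2^{k+3}}\ge\frac{L^{1-2\gamma/3}}{64}\ge L^{1-\gamma}$$
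for large $L$. ■

The last step uses only signs. Thus the same number of states is needed just to classify the strings on which $|f|\ge3/5$. Also, layered WFAs are the same as tensor trains. The theorem therefore shows that a factor $n^{\Omega(\log L)}$ is unavoidable when entrywise approximations of the unfoldings of a tensor are turned into a tensor train, by any method and with any polynomial increase in rank.

## Chapter 4. Query Learning from Inexact Answers

### 4.1 Problem Setup

The target $f_*$ is represented by an SWFA over $\mathscr G$ with at most $n$ states, and $|f_*|\le1$ on $\Sigma^L$. The learner knows $n$, $L$, a noise level $0<\eta<1$ and a tolerance $\varepsilon$. An *$(\eta,\varepsilon)$-teacher* answers two types of queries.

- A *membership query* (MQ) on $w\in\Sigma^L$ returns a rational number with $O(\log(1/\eta))$ bits that is within $\eta$ of $f_*(w)$. Similar queries are studied for attention models in [5].
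- An *equivalence query* (EQ) on an SWFA $h$ over $\mathscr G$ returns some $w\in\Sigma^L$ with $|h(w)-f_*(w)|>\varepsilon$, or "yes" if there is none.

We treat a single length for simplicity. To learn all lengths up to $L$, one runs a copy of the algorithm for each length and adds the hypotheses.

As in [2, 19], the algorithm is given a learner $\Lambda$ for the guards. Let $\varphi$ be any function within $\eta$ of a section of the target. The learner $\Lambda$ may ask for values of $\varphi$ and propose guards $g\in\mathscr G$. A counterexample to $g$ is a letter $x$ with $|g(x)-\varphi(x)|>C\eta$. We say that $\Lambda$ has *loss* $C$ and *cost* $T$ if it runs for at most $T$ steps in total, whichever counterexamples it receives.

### 4.2 Query Learning Algorithm

The algorithm stores all answers to MQs. We write $f$ for the function they define, extended by $f_*$ to the rest of $\Sigma^L$, and $\mathbf H$ for its Hankel matrix. Put
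$$\varepsilon_j=(8n)^j(C+9n)\,\eta .$$

Split $(0,L]$ recursively: an interval $(a,b]$ with $b-a\ge2$ is split at $c=\lfloor(a+b)/2\rfloor$. The *level* of $(a,b]$ is $\lceil\log(b-a)\rceil$, and both parts have smaller level. Each cut $0<c<L$ splits exactly one interval. If that interval has level $j$, put $\theta_c=2n\varepsilon_{j-1}$.

For each such cut the algorithm keeps sets $P_c\subseteq\Sigma^c$ and $S_c\subseteq\Sigma^{L-c}$ of equal size such that $H_c=\mathbf H[P_c,S_c]$ is non-singular. Empty sets are allowed, with determinant 1. We fix $P_0=S_L=\{\lambda\}$.

For each $(p,s)\in P_{i-1}\times S_i$, an instance of $\Lambda$ learns the section $x\mapsto f(pxs)$. Let $\Gamma_i[p,s]$ be its current guard. The hypothesis is the layered automaton
$$h(x_1\cdots x_L)=\Gamma_1(x_1)H_1^{-1}\Gamma_2(x_2)\cdots H_{L-1}^{-1}\Gamma_L(x_L).\tag{4.1}$$
Its guards lie in $\mathscr G$ by closure under linear combination.

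Given a counterexample $w=x_1\cdots x_L$, the algorithm tests three conditions. The first concerns every $i$ and every $(p,s)\in P_{i-1}\times S_i$:

- **(G)** $\;|\Gamma_i[p,s](x_i)-f(px_is)|\le C\eta$.

The other two concern every interval $(a,b]$ split at $c$, every $u\in P_a\,x_{a+1}\cdots x_c$ and every $v\in x_{c+1}\cdots x_b\,S_b$:

- **(R)** $\;|f(uv)-\mathbf H[u,S_c]\,H_c^{-1}\,\mathbf H[P_c,v]|\le\theta_c$.
- **(V)** All entries of $\mathbf H[u,S_c]H_c^{-1}$ and $H_c^{-1}\mathbf H[P_c,v]$ are at most 2 in absolute value.

**Algorithm 1: Learning from an inexact teacher**

```
1  P_c ← ∅ and S_c ← ∅ for all 0 < c < L;
2  loop
3      start the missing instances of Λ, and run each until it proposes a guard;
4      ask an EQ on the hypothesis (4.1); if the answer is "yes", return it;
5      choose one condition that fails for the counterexample;
6      if it is (G), give x_i to that instance of Λ;
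7      if it is (R), add u to P_c and v to S_c;
8      if it is (V), replace the index of the large entry by u (or by v);
9      while |H_c^{-1}[s,p]| > 4/θ_c for some c, s, p:
           remove p from P_c and s from S_c;
```

### 4.3 Correctness and Query Complexity

The next two lemmas use only that $|f|\le2$ and that the block of $\mathbf H$ at each cut is within $\eta$ of a matrix of rank at most $n$.

**Lemma 4.1.** *Each $H_c$ stays non-singular and changes at most $(n+1)\log(1/\eta)$ times. At every EQ we have $|P_c|\le n$.*

Proof: Consider the potential $\Psi=|\det H_c|\,(2/\theta_c)^{|P_c|}$, which is initially 1.

- Line 7 multiplies $|\det H_c|$ by the Schur complement appearing in (R), which exceeds $\theta_c$, and increases the size by one.
- Line 8 multiplies $|\det H_c|$ by more than 2, by Cramer's rule.
- Line 9 multiplies $|\det H_c|$ by $|H_c^{-1}[s,p]|>4/\theta_c$ and decreases the size by one.

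So every change more than doubles $\Psi$. In particular, $H_c$ stays non-singular.

Suppose $|P_c|=n+1$. Then $H_c$ is within $\eta$ of a singular matrix, so some $\vec y\ne0$ satisfies $\|H_c\vec y\|_\infty\le(n+1)\eta\|\vec y\|_\infty$. Hence some entry of $H_c^{-1}$ has absolute value at least $1/((n+1)^2\eta)$. This exceeds $4/\theta_c$, because $\theta_c\ge18n^2\eta$. Thus Line 9 reduces the size to at most $n$.

Finally, with $r=|P_c|\le n+1$ we have $\Psi\le(4r/\theta_c)^r\le\eta^{-(n+1)}$, which bounds the number of changes. ■

**Lemma 4.2.** *If (G), (R) and (V) all hold for $w$, then $|h(w)-f(w)|\le\varepsilon_{\lceil\log L\rceil}$.*

Proof: For an interval $(a,b]$ of the recursion, define matrices indexed by $P_a\times S_b$:
$$M_{a,b}[p,s]=f(p\,x_{a+1}\cdots x_b\,s),\qquad \hat M_{a,b}=\Gamma_{a+1}(x_{a+1})H_{a+1}^{-1}\cdots H_{b-1}^{-1}\Gamma_b(x_b).$$
We show by induction that they are within $\varepsilon_j$ of each other when the interval has level $j$. For $j=0$ this follows from (G).

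Otherwise, let $E_1=\hat M_{a,c}-M_{a,c}$ and $E_2=\hat M_{c,b}-M_{c,b}$. Their entries are at most $e=\varepsilon_{j-1}$ in absolute value, and
$$\hat M_{a,b}-M_{a,b}=\bigl(M_{a,c}H_c^{-1}M_{c,b}-M_{a,b}\bigr)+E_1H_c^{-1}M_{c,b}+M_{a,c}H_c^{-1}E_2+E_1H_c^{-1}E_2 .$$
By (R), (V) and Line 9, the entries of the four terms are bounded by $\theta_c$, $2ne$, $2ne$ and $4n^2e^2/\theta_c$. Since $\theta_c=2ne$, these sum to $8ne=\varepsilon_j$. The interval $(0,L]$ gives the lemma. ■

**Theorem 4.3.** *Let $\Lambda$ have loss $C$ and cost $T$, and suppose*
$$\varepsilon\ge(8n)^{\lceil\log L\rceil}(C+10n)\,\eta .$$
*Then Algorithm 1 obtains the answer "yes" from every $(\eta,\varepsilon)$-teacher in time polynomial in $n$, $L$, $T$ and $\log(1/\eta)$. Its output has at most $n(L+1)$ states.*

Proof: A counterexample satisfies $|h(w)-f(w)|>\varepsilon-\eta\ge\varepsilon_{\lceil\log L\rceil}$. By Lemma 4.2, Line 5 finds a failing condition.

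By Lemma 4.1, the tables change at most $L(n+1)\log(1/\eta)$ times in total. Between two changes at most $Ln^2$ instances of $\Lambda$ are in use, and each receives at most $T$ counterexamples. So the number of EQs is polynomial. Apart from running $\Lambda$, each round needs polynomially many MQs and polynomial-time linear algebra on the answers. ■

Proof of Theorem 3.3: Run the algorithm with the exact real values of $f$. For each section use a fixed guard within $\eta$ of it, so that (G) always holds with $C=1$. Supply a string with error greater than $\varepsilon_{\lceil\log L\rceil}$ as long as one exists. By Lemma 4.2 each such string changes a table, and by Lemma 4.1 this happens only finitely often. The last hypothesis is the required automaton. ■

**Example 1.** Suppose $\mathscr G$ is spanned by $D$ given, efficiently computable functions with integer values of at most $b$ bits. This includes all finite alphabets. Let $\psi(x)\in\mathbb Z^D$ be the vector of their values.

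The guard learner keeps letters $x_1,\dots,x_d$ whose vectors are linearly independent, and linear functionals $\omega_i$ dual to these vectors. It proposes $g(x)=\sum_i\omega_i(\psi(x))\,\varphi(x_i)$. If $\psi(x)$ is a combination of the $\psi(x_i)$ with coefficients in $[-2,2]$, then $|g(x)-\varphi(x)|\le(2D+1)\eta$.

Hence, for $C=2D+1$, a counterexample either enlarges the span or can replace some $x_i$ so as to double the volume spanned by the vectors. This volume lies between 1 and $(\sqrt D\,2^b)^D$, so the cost is polynomial. When $D\le n^{O(1)}$ and $n,L\ge2$, answers with $O(\log n\log L+\log(1/\varepsilon))$ correct bits therefore suffice.

## Chapter 5. Hardness of Learning from Inexact Answers

### 5.1 Problem Setup

The series of Theorem 3.2 has no small automaton. In this chapter a small automaton exists, and we show that it cannot be found.

For a security parameter $\kappa$, let $q$ be the least prime with $q\ge\kappa^9$, so that $q\le2\kappa^9$. Let $U\in\mathbb F_q^{\kappa\times\kappa^2}$ and $\vec s\in\mathbb F_q^\kappa$ be uniform. Let $\vec e\in\mathbb Z^{\kappa^2}$ have independent entries, each a centered Gaussian of standard deviation $\sqrt\kappa$ rounded to the nearest integer.

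**Assumption 1** (LWE). *No probabilistic polynomial-time algorithm distinguishes $(U,\,U^\top\vec s+\vec e)$ from $(U,\vec u)$, where $\vec u$ is uniform, with constant advantage for all large $\kappa$.*

Regev [17] derived this assumption from the quantum hardness of approximating standard lattice problems within polynomial factors.

**Theorem 5.1.** *Under Assumption 1, there is no probabilistic polynomial-time algorithm with the following property. Given a guard class $\mathscr G$ as in Example 1 with $D\le n^2$, it learns every $n$-state target over $\mathscr G$, with probability at least $2/3$, from every $(\eta,\frac12)$-teacher with*
$$\eta=n^{-(\log L)/100}.$$
*Its hypotheses may be SWFAs over $\mathscr G$ of any size.*

### 5.2 Construction

We use Regev's encryption scheme [17]. Throughout, $\kappa$ is large. Put
$$m=\kappa^3,\quad t=\kappa+1,\quad k=\lfloor\log\kappa\rfloor,\quad L=2^k(t+1)-1<2\kappa^2,\quad n=\kappa^{33}.$$
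The alphabet is $\Sigma=\{0,1\}^{\kappa^2}\times\{0,\dots,m\}$. Given $(U,\vec u)$, a letter $x=(\vec r,\tau)$ has the label $\tau$ and the *ciphertext*
$$c(x)=\bigl(U\vec r,\ \langle\vec u,\vec r\rangle+\tau Q\bigr)\in\mathbb F_q^{\kappa+1},\qquad Q=\lfloor q/(m+1)\rfloor .$$

Let $P_c$ be the polynomial of degree at most $\kappa$ with coefficient vector $c$. The guard class $\mathscr G$ is spanned by the functions
$$\tau^d\cdot[c_i=v]\cdot[P_c(\xi)=v']\cdot[P_c(\xi')=v''],\tag{5.1}$$
where $d\in\{0,1\}$, $1\le i\le\kappa+1$, $\xi,\xi',v,v',v''\in\mathbb F_q$, and brackets denote indicators. There are $2(\kappa+1)q^5\le n^2$ of them. Summing over $v$, $v'$ or $v''$ shows that the products with some indicators omitted also lie in $\mathscr G$.

Define $K$ on ciphertexts by (3.2). We may take $\delta=\kappa/q$, so $\rho=18\kappa^7/q\le1/\kappa$.

Let $f_{\mathrm{pub}}:\Sigma^L\to\mathbb Q$ be given by the formulas of Definition 3.4 with the following choices. The function $K$ is applied to ciphertexts, each pivot uses its own label, and each leaf uses the label of its first letter. This function is computable in polynomial time from $(U,\vec u)$. For every $(U,\vec u)$, the computation in Corollary 3.6 gives
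$$(-1)^\tau f_{\mathrm{pub}}(x^L)\ge3/5\qquad\text{for all }x=(\vec r,\tau).\tag{5.2}$$

### 5.3 Correctness of the Reduction

**Lemma 5.2.** *Suppose $\vec u=U^\top\vec s+\vec e$ and $\|\vec e\|_\infty\le\kappa$. Then some SWFA over $\mathscr G$ with at most $n$ states represents a function $f_*:\Sigma^L\to[-1,1]$ that is within $\kappa^{5-k}$ of $f_{\mathrm{pub}}$ and equals $f_{\mathrm{pub}}$ on all strings $x^L$.*

Proof: Let $\vec\sigma=(-\vec s,1)$. Then $\langle\vec\sigma,c(x)\rangle=\tau Q+\langle\vec e,\vec r\rangle$, and $|\langle\vec e,\vec r\rangle|\le\kappa^3<Q/2$. Hence $\tau=\mathrm{Dec}(\langle\vec\sigma,c(x)\rangle)$, where $\mathrm{Dec}(v)$ is the $j\in\{0,\dots,m\}$ for which $jQ$ is cyclically nearest to $v$.

The label is thus a function on the set $Z$ of all ciphertexts of letters, and $f_{\mathrm{pub}}$ is a Newton series over $Z$. Let $f_*$ be the Newton series that uses instead, at every leaf, the reader
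$$R(c^{(1)},\dots,c^{(\kappa+1)})=\mathrm{Dec}\Bigl(\sum_i\sigma_i\,c^{(i)}_i\Bigr).$$
By Lemma 3.5 and Corollary 3.6, $|f_*|\le1$ and the two series agree on the strings $x^L$.

Change the readers one leaf at a time. Two consecutive series have the same $F^\circ$ for the leaf being changed. By Lemma 3.9, the total difference is at most
$$2^k\cdot2(m+1)\rho^k\le\kappa^{5-k}.$$

It remains to build the automaton. A leaf value is computed in width $q$ by storing the partial sum in $R$. Each guard used is a function of one coordinate of the ciphertext.

Suppose that the children of a node $uzv$ are computed in width $W$. While reading $u$, one extra state suffices to obtain the vector $(1,Y_j(u))$. On the pivot, map this vector to
$$\bigl(Y_j(u),\ 1-\chi_j(\tau)Y_j(u)\bigr),$$
using guards that are affine in $\tau$. While reading $v$, keep the first coordinate in the extra state and multiply the second by $Y_j(v)$. Adding the two gives (3.1) in width $W+1$. So $\sum_j(-1)^jY_j$ has width at most $(m+1)(q+k)$.

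The function $\Phi$ has width $q^2$. Its states are pairs in $\mathbb F_q^2$, and the guard from $(\xi,v')$ to $(\xi',v'')$ is $\frac1q[P_c(\xi)=v'][P_c(\xi')=v'']$. On the first letter the first indicator is omitted. On the last letter only the first indicator is kept.

The layerwise tensor product of these two automata, scaled by $4/5$, computes $f_*$. Its guards lie in the span of (5.1), and it has at most $(L+1)(m+1)(q+k)q^2\le n$ states. ■

**Lemma 5.3.** *If $\vec u$ is uniform, then with probability $1-o(1)$ over $(U,\vec u)$, every SWFA $h$ over $\mathscr G$ satisfies*
$$\Pr_{x\in\Sigma}\bigl[\,|h(x^L)-f_{\mathrm{pub}}(x^L)|>1/2\,\bigr]\ge1/4 .$$

Proof: The maps $\vec r\mapsto(U\vec r,\langle\vec u,\vec r\rangle)$ form a universal hash family on $\{0,1\}^{\kappa^2}$. By the leftover hash lemma [10], the image of a uniform $\vec r$ has expected statistical distance at most $\frac12\sqrt{q^{\kappa+1}/2^{\kappa^2}}=o(1)$ from uniform. So with probability $1-o(1)$, the pair $(c(x),\tau)$ of a uniform letter is at distance $o(1)$ from uniform on $\mathbb F_q^{\kappa+1}\times\{0,\dots,m\}$. Fix such $(U,\vec u)$.

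By (5.1), we can write $h(x^L)=J_{c(x)}(\tau)$, where $J_c$ is a real polynomial of degree at most $L$ for every $c\in\mathbb F_q^{\kappa+1}$. Call $\tau$ *good* for $c$ if $(-1)^\tau J_c(\tau)>0$.

If $2i$ and $2i+1$ are both good, then $J_c$ is nonzero and has a root between them. This happens for at most $L$ values of $i$. So for every $c$, at least
$$\lfloor(m+1)/2\rfloor-L\ge(m+1)/3$$
labels are not good. By (5.2), the error is at least $3/5$ on every letter whose label is not good for its ciphertext. Such letters have probability at least $1/3-o(1)$. ■

Proof of Theorem 5.1: Suppose that a learner exists. On the parameters above its running time is bounded by a polynomial in $\kappa$. For large $\kappa$,
$$\eta\ge\kappa^{-0.33(2\log\kappa+1)}\ge2\kappa^{5-k}.$$

Given $(U,\vec u)$, we run the learner on the class (5.1) as follows.

- An MQ on $w$ is answered by $f_{\mathrm{pub}}(w)$, rounded with error at most $\eta/2$.
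- For an EQ on $h$, we draw $\kappa$ uniform letters. If one of them satisfies $|h(x^L)-f_{\mathrm{pub}}(x^L)|>1/2$, we return $x^L$. Otherwise we stop and output "LWE". A final output of the learner is tested in the same way.
- If the learner stops or exceeds its time bound before we have output "LWE", we output "uniform".

Suppose that $(U,\vec u)$ is an LWE sample. Then $\|\vec e\|_\infty\le\kappa$ with probability $1-o(1)$. By Lemma 5.2, all our answers are legitimate for the target $f_*$. With probability at least $2/3$, either we output "LWE" early or the learner reaches a hypothesis within $1/2$ of $f_*$, on which we also output "LWE".

Suppose that $\vec u$ is uniform. For $(U,\vec u)$ as in Lemma 5.3, each EQ fails to yield a counterexample with probability at most $(3/4)^\kappa$. There are polynomially many EQs, so we output "LWE" with probability $o(1)$. This contradicts Assumption 1. ■

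**Corollary 5.4.** *Theorem 5.1 remains true if each MQ on $w$ instead returns a fresh random value in $\{-1,1\}$ with mean $f_*(w)$.*

Proof: Answer with a random sign of mean $f_{\mathrm{pub}}(w)$, clipped to $[-1,1]$. In the LWE case each answer is within statistical distance $\kappa^{5-k}=\kappa^{-\omega(1)}$ of a true answer. Over polynomially many queries the total distance is $o(1)$, and the rest of the proof is unchanged. ■

Table 5.1 summarizes the results for constant target accuracy. Here $c_1$ is a large constant and $c_2$ a small one.

**Table 5.1: Effect of the entrywise error $\eta$**

| Error $\eta$ | States needed if $\mathbf H_f$ is within $\eta$ of rank $n$ | Learning $n$-state SWFAs over the classes of Example 1 |
|---|---|---|
| $0$ | at most $n$ [7] | polynomial time [19, 20] |
| $n^{-c_1\log L}$ | at most $n(L+1)$ (Theorem 3.3, after [15, 18]) | polynomial time (Theorem 4.3) |
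| $n^{-c_2\log L}$ | can be $2^{L^{1-\gamma}}$ or more (Theorem 3.2) | LWE-hard (Theorem 5.1) |

## Chapter 6. Conclusion and Future Work

We studied Fliess's theorem and the learning of SWFAs when values are known only approximately. We showed that a Hankel matrix can be superpolynomially close to low rank while every approximating automaton is almost exponentially large, and we located the threshold at error $n^{-\Theta(\log L)}$. Under LWE, the same threshold separates efficient from inefficient learning. A general polynomial-time learner for SWFAs therefore needs $\Theta(\log n\log L)$ correct bits per answer.

Theorem 3.2 is unconditional and applies to ordinary WFAs. Theorem 5.1 uses a guard class built for the purpose, and it concerns learners that output an SWFA over that class. It remains open whether finding a small WFA is also hard for a noisy WFA target over the binary alphabet. It is also open how the threshold behaves when $L$ is much larger than any polynomial in $n$, and what the exact constant in its exponent is.
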